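# Concealed Launches: Small Experiments for Anticipated Equilibrium Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small trial usually misses the equilibrium effects of a policy. When these effects work through what participants expect others to do, one reason is that participants know the trial is small. In this paper, we study an experimenter who commits to a lottery between a small pilot and a rare market-wide launch, and keeps the outcome secret. We assume that the $n$ units know the market and follow Bayes' rule, that each sees at most $d$ other offers and uses them only to infer the outcome of the lottery, and that the equilibrium under each uniform policy is stable. The pilot then recovers the effect on participation of the launch that did not take place, with no knowledge of preferences or of who interferes with whom. If $N\le n^{2/3}$ units may be treated in expectation, the minimax error over all designs is of order $N^{-s/(2s+d+1)}$ for markets with $s$ bounded derivatives, and $(\log N)^{d+1}/\sqrt N$ for analytic markets. No design that announces its assignment probabilities is uniformly consistent over these classes.

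*Keywords*: experimental design, information design, interference, minimax rate.

## 1 Introduction

Many interventions look better in a trial than at scale, because the people who respond to them compete with each other. Wager and Xu (2021) show how a platform can correct for this. The platform perturbs its suppliers' payments, measures their response, and uses a mean-field model to convert that response into the effect of changing everyone's payment. The conversion requires knowing the statistic that carries the interference, and knowing how suppliers trade off pay against congestion.

In their protocol, the platform tells each supplier two things: the supplier's own payment, and the distribution from which all payments are drawn. Suppliers then act on the congestion they *expect*. We ask what can be learned if the platform withholds the second piece of information.

**Example 1 (Tuition Subsidies with a Possible Launch).** Heckman, Lochner and Taber (1998) argue that a small trial overstates the effect of a tuition subsidy on enrollment, since a national subsidy would lower the college wage premium. Suppose instead that the government publishes the following rule. With probability 1% every student is subsidized, and otherwise a random 0.05% of students are. The outcome of the draw is revealed after enrollment closes.

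A student who receives the subsidy, and sees no other offer, should put probability about 95% on the national program. She therefore plans for the lower premium. In 99 draws out of 100, the government runs a tiny trial whose treated participants behave nearly as they would under the national program. Nobody has been told anything false.

### 1.1 Accounting for Interference via Concealment

Two obstacles stand between this example and an accurate estimator. First, treated units retain some doubt about the launch, and reducing this doubt shrinks the pilot. Second, units talk: in Example 1, one unsubsidized friend gives the secret away.

We give a design that handles both, and show that its rate is optimal. In our model, each unit's payoff is an unknown function of its own treatment and of the participation of all units. Each unit sees the offers of at most $d$ contacts, whom the experimenter cannot identify. Under the stationary choice model and the stability and smoothness conditions of Section 3, the minimax error for the global effect on participation is of order

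$$
r_{s,d}(N)=\begin{cases}N^{-s/(2s+d+1)} & \text{with } s \text{ bounded derivatives},\\ (\log N)^{d+1}N^{-1/2} & \text{in the analytic case, written } s=\infty.\end{cases}\tag{1}
$$

Here $N$ is the expected number of treated units. We require $N\le n/20$, and also $N\le n^{2/3}$ if $d\ge1$.

The rate does not involve the size of the market or the density of interference. Each contact costs as much as one extra covariate in nonparametric regression. In analytic markets without contacts, unknown interference costs exactly one logarithm.

### 1.2 Related Work

Estimators of global effects from a single market typically use its structure. Examples include the allocation and earning functions of Wager and Xu (2021), market-clearing prices (Munro, Kuang and Wager, 2025), a known mechanism (Munro, 2025), and shadow prices (Bright, Delarue and Lobel, 2025). Methods for unknown interference typically use several clusters (Viviano and Rudder, 2020) or several rounds (Cortez, Eichhorn and Yu, 2022). The latter paper extrapolates polynomially across treated fractions realized at different times. We extrapolate across beliefs held at the same time.

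Kandiros, Harshaw and Sävje (2026) develop a minimax theory for known networks. For unrestricted or strong interference, Basse and Airoldi (2018), Menzel (2025), and Delarue and Lobel (2026) give negative results. These papers treat outcomes as fixed functions of the assignment. Our positive results are possible because outcomes also depend on what units know about the assignment, which the experimenter can design.

Several of our ingredients are known. Bardsley (2000) avoids deception in the laboratory by hiding a real task among fictitious ones. Chassang, Padró i Miquel and Snowberg (2012) design trials around subjects' beliefs about their own treatment. Mansour, Slivkins and Syrgkanis (2020) hide exploration behind a more likely explanation. Bergemann and Morris (2013) show that identification in games depends on the information structure, and Kajii and Morris (1997) study the robustness of equilibria to small doubts.

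Our way of handling contacts is the subsampling device that Haghtalab, Qiao and Yang (2025) use to make persuasion robust to leaked signals. They also find a logarithmic threshold on the number of leaks, for the sender's utility. The path of equilibria in Lemma 2 is a variant of the tracing procedure of Harsanyi (1975), and our extrapolation weights follow Hoel and Levine (1964). To our knowledge, the use of a concealed launch to estimate global effects is new, as are the rates (1).

## 2 Designing Experiments with a Hidden Scale

We begin with a linear market. Supplier $i$ receives a treatment $W_i\in\{0,1\}$ and participates with probability $a+\Delta W_i-R\,\mathbb E[\mu\mid W_i]$, where $\mu$ is the overall participation rate and $R\ge0$. In the language of Wager and Xu (2021), $\Delta$ is the marginal response and $1+R$ is the interference factor. The global effect is $\Delta/(1+R)$.

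Suppose the platform treats everyone with probability $\alpha$, and otherwise treats a random fraction $\beta$. Untreated suppliers know they are in the pilot. Treated suppliers give the pilot probability $\rho=(1-\alpha)\beta/\{\alpha+(1-\alpha)\beta\}$.

Let $m_1$ and $m_0$ be the participation rates of the two groups, and let $\mu_P=m_0+\beta(m_1-m_0)$. Then $m_0=a-R\mu_P$ and $m_1=a+\Delta-R\{(1-\rho)m_1+\rho\mu_P\}$, so

$$
m_1-m_0=\frac{\Delta}{1+(1-\rho)(1-\beta)R}.
$$

An ordinary A/B test has $\rho=1$ and measures $\Delta$. When $\beta\ll\alpha$, the same comparison approaches the global effect, even if $\alpha$ is small. With $R=1$ and the probabilities of Example 1, the overstatement falls from 100% to 2.4%. The platform never learns $R$, because the suppliers carry out the equilibrium calculation.

Our full design adds two features. A launch omits a fraction $\varepsilon$ of the units, so that an untreated friend is inconclusive evidence. Also, the pilot issues notices for several launches with different values of $\varepsilon$, which lets us extrapolate to $\varepsilon=0$.

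## 3 Model: Participation with Privately Observed Offers

There are $n\ge2$ units and $K\ge 2$ treatments $w\in\{0,\dots,K-1\}$, where $0$ is the status quo. We consider one period and condition on any state of the market known to the units. We write $\|\cdot\|$ for the maximum norm and for the operator norms it induces.

**Designs.** A design is the law of a variable $\Theta$ and of messages $S=(S_1,\dots,S_n)$ that are independent given $\Theta$. All take finitely many values. The message $S_i$ specifies the treatment $W_i$ and may carry other information. Any joint law of messages is allowed, since we can take $\Theta=S$.

A design has *budget* $N$ if $\mathbb E\,\#\{i:W_i\ne0\}\le N$, and we write $\alpha=N/n$. It is *announced* if each message reveals $\Theta$.

**Contacts.** Unit $i$ has a set $\mathcal C_i$ of at most $d$ other units, and its *view* is $H_i=(\mathcal C_i,S_i,S_{\mathcal C_i})$. The contact sets are independent of each other and of $(\Theta,S)$. They may be deterministic.

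**Choice Behavior.** Unit $i$ has continuous earning functions $v_{iw}:[0,1]^n\to[0,1]$, whose argument is the vector of participation probabilities. It also has continuous non-decreasing choice functions $f_{iw}:[0,1]\to(0,1)$. An *equilibrium* is a collection of functions $m_i$ on views of positive probability such that

$$
m_i(H_i)=f_{iW_i}\big(\mathbb E[v_{iW_i}(x(\Theta))\mid H_i]\big),\qquad x_i(\theta)=\mathbb E[m_i(H_i)\mid\Theta=\theta].\tag{2}
$$

One exists by Brouwer's theorem. Participation is $Z_i=\mathbf 1\{U_i\le m_i(H_i)\}$, with independent uniform variables $U_i$. The platform observes $(\Theta,S,Z)$. It does not know $f$, $v$, or the contact sets.

When $d=0$, (2) includes exact Bayes–Nash equilibrium in entry games with independent private costs: let $v_{iw}(x)$ be the expected payoff from entering when the others enter independently with probabilities $x$. When $d\ge1$, (2) is a stationary model in the sense of Wager and Xu (2021). A unit uses its contacts to learn about $\Theta$, and ignores their individual influence on its earnings.

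**Estimand.** If treatment $w$ is publicly given to everyone, (2) reduces to $x=\Psi_w(x)$, where $\Psi_w(x)_i=f_{iw}(v_{iw}(x))$.

**Assumption 1 (Stability).** Each $\Psi_w$ has a fixed point $x^w$ such that $\|x-x^w\|\le L\|x-\Psi_w(x)\|$ for all $x\in[0,1]^n$.

Our targets are $\mu_w=n^{-1}\sum_ix_i^w$ and the global effect $\tau=\mu_1-\mu_0$.

**Assumption 2 (Smoothness).** Each $f_{iw}$ extends to the $1/L$-neighborhood of $[0,1]$, and each $v_{iw'}$ extends to the ball of radius $1/L$ around each $x^w$. For an integer $s\ge1$, these extensions are $C^s$, with derivatives of orders $0,\dots,s$ bounded by $L$. For $s=\infty$, the neighborhoods are complex, the extensions are holomorphic, and the bounds hold for orders $0,1,2$.

Let $\mathcal M(s,d,L)$ be the class of markets satisfying both assumptions. Unless stated otherwise, constants $C$ and $c$ depend only on $(s,d,L)$.

**Example 2 (Network Games).** Let $v_{iw}(x)=\sum_lA_{il}x_l$ for a stochastic matrix $A$, and let the $f_{iw}$ have slope at most $1-1/L$. Then $\Psi_w$ is a contraction and Assumption 1 holds. The network may be dense or have hubs.

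**Example 3 (A Marketplace with Unknown Preferences).** Let treatments be payments $p$ in a compact interval $I$. Fix a scaled demand $\bar D>0$ and a smooth non-decreasing allocation function $\omega:\mathbb R_+\to[0,1]$. Writing $\bar x$ for the mean of $x$, set

$$
v_{ip}(x)=\vartheta_i\big(p,\omega(\bar D/\bar x)\big),\qquad f_{ip}=f_i.
$$

Suppose that $\vartheta_i\in[0,1]$ is non-decreasing in its second argument, that $f_i\ge1/L_0$, and that $f_i$ and $\vartheta_i$ have continuous first derivatives bounded by $L_0$. The mean-field model of Wager and Xu (2021) has $\vartheta_i(p,q)\propto pq$, and their extension to risk aversion uses a common, known $\vartheta$. Here the $\vartheta_i$ are heterogeneous and unknown. Lemma 4 shows that these markets lie in $\mathcal M(1,d,L)$, without any contraction condition.

## 4 Learning via Concealed Launches

### 4.1 Estimating Equilibrium Effects

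Fix $\alpha\le1/2$, an integer $k\ge1$, and $h\in(0,1/2]$. For $j=0,\dots,k-1$, define

$$
\varepsilon_j=h\cos^2\frac{j\pi}{2k-1},\qquad \lambda_j=\prod_{l\ne j}\frac{\varepsilon_l}{\varepsilon_l-\varepsilon_j},\qquad \beta_j=\frac{\alpha\nu_j}{K(1-\alpha)}\,\varepsilon_j^{d+1}(1-\varepsilon_j),
$$

where $\nu_j\propto|\lambda_j|\varepsilon_j^{-(d+1)/2}$ and $\sum_j\nu_j=1$. A message is either a *notice* $(w,j)$, which gives treatment $w$, or a *blank*, which gives the status quo. The **concealed launch design** has two kinds of states.

1. *Launch.* Each state $\Theta=(w,j)$ has probability $\alpha\nu_j/K$. In this state, each unit independently receives the notice $(w,j)$ with probability $1-\varepsilon_j$, and a blank otherwise.
2. *Pilot.* This state has probability $1-\alpha$. Each unit independently receives one message. It equals the notice $(w,j)$ with probability $\beta_j$ for each pair $(w,j)$, and is blank with the remaining probability $\beta_\emptyset\ge1-\alpha$.

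In the pilot, we use the estimator

$$
\hat\mu_w=\frac1n\sum_{i=1}^n\sum_{j=0}^{k-1}\frac{\lambda_j}{\beta_j}\,Z_i\,\mathbf 1\{S_i=(w,j)\}.
$$

Our first lemma shows that a single notice outweighs $d$ blanks.

**Lemma 1.** *Suppose a view contains $\ell\le d+1$ messages, of which $r\ge1$ equal $(w,j)$ and the rest are blank. Then $\Theta$ is either $(w,j)$ or the pilot, and the posterior odds of the pilot are*

$$
\varepsilon_j^{\,d+1-\ell+r}\Big(\frac{\beta_j}{1-\varepsilon_j}\Big)^{r-1}\beta_\emptyset^{\,\ell-r}\le\varepsilon_j.
$$

Let $y_{wj}$ be the average participation probability of a unit that holds the notice $(w,j)$ while all its contacts hold blanks. The average is over $i$ and $\mathcal C_i$.

Extrapolating these quantities is not obviously valid, because the holders of different notices all affect one another through the pilot. The key fact is that this coupling is the same for every $j$. As a result, the $y_{wj}$ nearly lie on one smooth curve.

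**Lemma 2.** *There is $h_0\in(0,1/2]$, depending only on $(s,d,L)$, with the following property. Let $h\le h_0$, and let $k=s$ if $s<\infty$. For every market in $\mathcal M(s,d,L)$, every equilibrium, and every $w$, there is a polynomial $P$ of degree less than $k$ such that*

$$
P(0)=\mu_w,\qquad \max_j|y_{wj}-P(\varepsilon_j)|\le C\Big\{\Big(\frac{h}{2h_0}\Big)^k+d\alpha\Big\}.
$$

**Theorem 1.** *Suppose $M=N/K\ge2$ and $N\le n/2$. If $d\ge1$, suppose also $N\le n^{2/3}$. For $s<\infty$, take $k=s$ and $h=h_0M^{-1/(2s+d+1)}$. For $s=\infty$, take $k=\lceil\log_2M\rceil$ and $h=h_0$. Then, for every market in $\mathcal M(s,d,L)$, every equilibrium, and every $w$,*

$$
\mathbb E\big[\,|\hat\mu_w-\mu_w|\ \big|\ \Theta=\mathrm{pilot}\big]\le C\,r_{s,d}(M).
$$

### 4.2 Learning a Supply Curve in One Period

Local experimentation estimates the slope of the equilibrium supply curve $\mu(p)$ at the current payment. A concealed launch recovers the whole curve.

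**Corollary 1.** *In Example 3, fix $d$, $L_0$, $\omega$, $\bar D$ and $I$, and let $n\to\infty$. Use the design of Theorem 1 with $s=1$, $N=\lfloor\sqrt n\rfloor$, and a grid of $K=\lceil\log n\rceil$ payments that includes the status quo and has vanishing mesh in $I$. Let $\hat\mu(p)$ be the estimate at the nearest grid point. Then $\sup_{p\in I}|\hat\mu(p)-\mu(p)|\to0$ in probability.*

The limiting platform utility in Wager and Xu (2021) is a known continuous function of $p$, demand, and $\mu(p)$. So one period reveals that period's entire utility curve. This requires neither concavity nor knowledge of the earning functions.

### 4.3 The Cost of Concealment

The design must sometimes carry out a launch. Even counting these occasions, its expected total disturbance is of order $N$, however large the market is.

**Theorem 2.** *The concealed launch design has budget $N$. For every market in $\mathcal M(1,d,L)$ and every equilibrium, $\mathbb E\|x(\Theta)-x^0\|\le CN/n$.*

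### 4.4 Comparison with Rates for Other Designs

We first note that concealment is necessary. The following is a version of the reflection problem of Manski (1993).

**Proposition 1.** *Let $L\ge4$. For every announced design, with any budget, and every estimator $\hat\tau$, some market in $\mathcal M(s,d,L)$ has $\mathbb P(|\hat\tau-\tau|\ge1/600)\ge1/3$.*

We next compare against all designs. For $K=2$, let $\mathcal R_{s,d}(n,N)$ be the infimum of those $r$ for which some design with budget $N$ and some estimator satisfy $\mathbb P(|\hat\tau-\tau|>r)\le1/5$ in every equilibrium of every market in $\mathcal M(s,d,L)$. This probability is not conditioned on the pilot.

**Theorem 3.** *Fix $s\in\{1,2,\dots,\infty\}$, $d\ge0$ and $L\ge4$. There is $N_0=N_0(s,d,L)$ such that, whenever $N_0\le N\le n/20$, and also $N\le n^{2/3}$ if $d\ge1$,*

$$
c\,r_{s,d}(N)\le\mathcal R_{s,d}(n,N)\le C\,r_{s,d}(N).
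$$

The exponent has a simple explanation. The informative units are treated units who expect all but a fraction $h$ of the market to be treated. In a pilot, such a unit typically sees $d$ untreated contacts. In the launch it believes in, this view has probability of order at most $h^d$. For the belief to survive, the pilot must contribute less to the probability of this view by a further factor $h$. At most about $Nh^{d+1}$ informative units are therefore available.

## 5 Generalizations and Limitations

### 5.1 Growing Numbers of Contacts

We can also determine how much communication an experiment can withstand.

**Proposition 2.** *Fix $s<\infty$ and $L\ge4$. Let $N\to\infty$ with $n\ge N^2$, and let $d$ depend on $N$. Then $\mathcal R_{s,d}(n,N)\to0$ if and only if $d=o(\log N)$.*

### 5.2 Anticipation and Experience

Our approach measures choices made before the scale of the experiment becomes apparent. It does not measure outcomes that depend on realized congestion, unless these are known functions of participation. For the same reason, it does not resolve the herd immunity example of Wager and Xu (2021), since believing that others are vaccinated confers no immunity.

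The approach also moves the modeling burden from the platform to the participants. They must understand the market, trust the lottery, and lack access to aggregate signals that would reveal its outcome.

Finally, our lower bounds concern experiments that assign treatments, send messages, and observe participation. They do not cover surveys of beliefs or binding contingent contracts. We have not determined the minimax rate when $d\ge1$ and $N>n^{2/3}$.

## 6 Discussion

When interference works through expectations, an experiment has both a realized scale and a perceived scale. Bayes' rule links the two only on average. A rare launch can therefore support a pilot that is small in fact and large in the eyes of its treated participants, and Theorem 3 gives the best accuracy this allows. It would be useful to test how closely real participants follow the posterior in Lemma 1, and to study markets in which they learn the scale of the experiment gradually.

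## A Proofs of Main Results

### A.1 Proof of Lemma 1

No other launch state issues the notice $(w,j)$. The contact set is independent of $\Theta$, so the odds equal

$$
\frac{(1-\alpha)\,\beta_j^r\,\beta_\emptyset^{\ell-r}}{(\alpha\nu_j/K)(1-\varepsilon_j)^r\varepsilon_j^{\ell-r}}.
$$

Substituting the definition of $\beta_j$ for one of its $r$ factors gives the formula. The inequality holds because $d+1-\ell+r\ge1$ and $\beta_j/(1-\varepsilon_j)\le\alpha$. ∎

### A.2 Proof of Lemma 2

Fix an equilibrium and a treatment $w$. Let $x^{(j)}$ be the value of $x(\theta)$ at $\theta=(w,j)$, and put

$$
g_{iw'}(x,\rho)=f_{iw'}\big((1-\rho)\,v_{iw'}(x)+\rho\,v_{iw'}(x(\mathrm{pilot}))\big).
$$

A unit with treatment $w'$ and a view as in Lemma 1 participates with probability $g_{iw'}(x^{(j)},\rho)$, where $\rho\le\varepsilon_j$ is its posterior probability of the pilot. This expression is $L$-Lipschitz in $\rho\in[0,1]$.

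*Step 1: A first-order bound.* In state $(w,j)$, unit $i$ holds a notice with probability $1-\varepsilon_j$. Its participation probability is then within $L\varepsilon_j$ of $\Psi_w(x^{(j)})_i$. Hence $\|x^{(j)}-\Psi_w(x^{(j)})\|\le(1+L)\varepsilon_j$. Assumption 1 and the triangle inequality give

$$
\|x^{(j)}-x^w\|\le L(1+L)\varepsilon_j,\qquad |y_{wj}-\mu_w|\le(L^2+3L+1)\varepsilon_j.\tag{3}
$$

This proves the case $s=1$, with $P\equiv\mu_w$ and $h_0=1/2$. From now on, let $s\ge2$.

*Step 2: One equation for all $j$.* Define $\rho_{\ell,1}(\varepsilon)=\varepsilon^{d+2-\ell}/(1+\varepsilon^{d+2-\ell})$, and $\rho_{\ell,r}(\varepsilon)=0$ for $r\ge2$. By Lemma 1, the true posterior is within $d\alpha$ of $\rho_{\ell,r}(\varepsilon_j)$. For $r=1$, this follows from $1-\beta_\emptyset^{\ell-1}\le d\alpha$. For $r\ge2$, we must have $d\ge1$, and the odds are at most $\alpha$.

Let $b_i(\mathcal C_i)$ be the value of $m_i$ on the all-blank view, and let $\ell=|\mathcal C_i|+1$. Define

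$$
G_i(x,\varepsilon)=\mathbb E\Big[\varepsilon^\ell b_i(\mathcal C_i)+\sum_{A}(1-\varepsilon)^{|A|}\varepsilon^{\ell-|A|}\,g_{iw_A}\big(x,\rho_{\ell,|A|}(\varepsilon)\big)\Big],
$$

$$
Q(x,\varepsilon)=\frac1n\sum_i\mathbb E\,g_{iw}\big(x,\rho_{\ell,1}(\varepsilon)\big).
$$

The expectations are over $\mathcal C_i$. The set $A$ of notice holders ranges over the nonempty subsets of $\{i\}\cup\mathcal C_i$, with $w_A=w$ if $i\in A$ and $w_A=0$ otherwise.

The maps $G$ and $Q$ depend on the equilibrium through $b_i$ and $x(\mathrm{pilot})$, but they do not depend on $j$. They satisfy $G(\cdot,0)=\Psi_w$ and $Q(x^w,0)=\mu_w$. By (2),

$$
\|x^{(j)}-G(x^{(j)},\varepsilon_j)\|\le Ld\alpha,\qquad|y_{wj}-Q(x^{(j)},\varepsilon_j)|\le Ld\alpha.\tag{4}
$$

*Step 3: The solution path.* By Assumption 2 and the chain rule, there is $\eta=\eta(s,d,L)>0$ such that $G$ and $Q$ have derivatives up to order $s$ bounded by $C$ on the set $\|x-x^w\|<2\eta$, $|\varepsilon|<2\eta$. If $s=\infty$, they are holomorphic on the corresponding complex set, with derivatives up to order two bounded by $C$. These bounds hold coordinate by coordinate, so they do not depend on $n$.

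Let $J=D\Psi_w(x^w)$. Since $x^w\in(0,1)^n$, we may apply Assumption 1 at $x^w+tz$ and let $t\to0$. This gives $\|(I-J)^{-1}\|\le L$. The norm is a maximal absolute row sum, so it is the same over $\mathbb C$. Set

$$
T_\varepsilon(x)=x-(I-J)^{-1}\{x-G(x,\varepsilon)\}.
$$

Its derivative $DT_\varepsilon=(I-J)^{-1}(D_xG-J)$ has norm at most $C(\|x-x^w\|+|\varepsilon|)$. After decreasing $\eta$, this is at most $1/2$ when $|\varepsilon|\le\eta$ and $x$ lies in the closed ball $\mathcal B$ of radius $\eta$ around $x^w$. We also have $\|T_\varepsilon(x^w)-x^w\|\le C_1|\varepsilon|$ for a constant $C_1$.

Choose $h_0\le1/2$ with $3h_0\le\eta$, $12C_1h_0\le\eta$ and $L(1+L)h_0\le\eta$. For $|\varepsilon|<3h_0$, the map $T_\varepsilon$ is a contraction of $\mathcal B$ into its interior. Its fixed point $X(\varepsilon)$ satisfies $X(0)=x^w$ and

$$
\|x-X(\varepsilon)\|\le2\|x-T_\varepsilon(x)\|\le2L\|x-G(x,\varepsilon)\|\quad\text{for }x\in\mathcal B.\tag{5}
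$$

Moreover, $I-D_xG=(I-J)(I-DT_\varepsilon)$ has an inverse of norm at most $2L$. By the implicit function theorem, $X$ is $C^s$, or holomorphic if $s=\infty$. For finite $s$, repeated differentiation of $X'=(I-D_xG)^{-1}D_\varepsilon G$ bounds the first $s$ derivatives of $X$ by $C$.

*Step 4: Conclusion.* Put $Y(\varepsilon)=Q(X(\varepsilon),\varepsilon)$, so that $Y(0)=\mu_w$. By (3), $x^{(j)}\in\mathcal B$. Then (4) and (5) give $|y_{wj}-Y(\varepsilon_j)|\le Cd\alpha$.

Let $P$ be the Taylor polynomial of $Y$ at zero of degree $k-1$. For $k=s<\infty$, the remainder on $[0,h]$ is at most $Ch^s$. For $s=\infty$, we have $|Y|\le C$ on the disc $|\varepsilon|\le2h_0$, and Cauchy's estimates bound the remainder by $2C\{h/(2h_0)\}^k$. ∎

### A.3 Proof of Theorem 1

Condition on the pilot throughout. Define $\tilde Z_i$ like $Z_i$, with the same $U_i$, but with the contacts' messages replaced by blanks. Let $\tilde\mu_w$ be the resulting version of $\hat\mu_w$.

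Given $S_i$, some contact of $i$ holds a notice with probability at most $d\alpha$. Lemma 3 therefore gives

$$
\mathbb E|\hat\mu_w-\tilde\mu_w|\le d\alpha\sum_j|\lambda_j|\le(2k-1)d\alpha.\tag{6}
$$

The $i$-th summand of $\tilde\mu_w$ depends only on $(S_i,\mathcal C_i,U_i)$, so the summands are independent. By the choice of $\nu_j$ and Lemma 3,

$$
\operatorname{Var}\tilde\mu_w\le\frac1n\sum_j\frac{\lambda_j^2}{\beta_j}\le\frac2M\Big(\sum_j|\lambda_j|\varepsilon_j^{-(d+1)/2}\Big)^2\le\frac{2(2k-1)^{2d+2}}{Mh^{d+1}}.\tag{7}
$$

Finally, $\mathbb E\tilde\mu_w=\sum_j\lambda_jy_{wj}$, while Lagrange interpolation gives $\sum_j\lambda_jP(\varepsilon_j)=P(0)$. Lemmas 2 and 3 thus bound the bias of $\tilde\mu_w$ by $Ck[\{h/(2h_0)\}^k+d\alpha]$. Our conditions imply $d\alpha\le dM^{-1/2}$. Substituting the stated values of $k$ and $h$ completes the proof. ∎

### A.4 Proof of Corollary 1

The pilot has probability tending to one. By Lemma 4 and Theorem 1, the expected maximal error over the grid, given the pilot, is at most $CK(K/N)^{1/(d+3)}\to0$. Lemma 4 also shows that $\mu(\cdot)$ is Lipschitz uniformly in $n$, which extends the conclusion from the grid to $I$. ∎

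### A.5 Proof of Theorem 2

Each unit receives a notice with probability $\alpha\sum_j\nu_j(1-\varepsilon_j)(1+\varepsilon_j^{d+1})\le\alpha$. This proves the first claim.

In the pilot, a view is all blank with probability at least $1-(d+1)\alpha$. Since $\varepsilon_j\le1/2\le\beta_\emptyset$, such a view is at least as likely in the pilot as in any launch. Its holder therefore gives the launches total probability at most $\alpha$. It follows that

$$
\|x(\mathrm{pilot})-\Psi_0(x(\mathrm{pilot}))\|\le(d+1+L)\alpha.
$$

Now apply Assumption 1, and note that the launch states contribute at most $\alpha$ to the expectation. ∎

### A.6 Proof of Proposition 1

We use the following construction in all our lower bounds. Call the first $\lceil n/2\rceil$ units *leaders*, denote their set by $\mathcal L$, and call the others *followers*. A leader has $f_{i0}\equiv1/3$ and $f_{iw}\equiv2/3$ for $w\ne0$. Every unit has $v_{iw}(x)=1-|\mathcal L|^{-1}\sum_{l\in\mathcal L}x_l$. Given a design, put

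$$
\xi=\frac1{|\mathcal L|}\sum_{l\in\mathcal L}\mathbb P(W_l=0\mid\Theta),\qquad\xi_i=\mathbb E[\xi\mid H_i].
$$

The equilibrium is unique, and follower $i$ participates with probability $f_{iW_i}((1+\xi_i)/3)$. If the followers' choice functions have slope at most $3/4$, then each $\Psi_w$ is a contraction and Assumption 1 holds with $L=4$.

Now give no unit any contacts, and give the followers $f_{iw}(y)=a+b(3y-1)$, with $(a,b)$ uniform on $[0.4,0.6]\times[0,0.1]$. All these markets belong to $\mathcal M(s,d,L)$. In an announced design $\xi_i=\xi$, so every follower participates with probability $a+b\xi$.

Condition on $\Theta$. The shift $(a,b)\mapsto(a-\xi/100,\ b+1/100)$ preserves the law of the data and changes $\tau$ by at least $1/300$. The probabilities of the event $\{|\hat\tau-\tau|<1/600\}$ at a point and at its shift thus sum to at most one.

The shift keeps at least 85% of the rectangle inside the rectangle. Hence the prior average of this probability is at most $(1+2\cdot0.15)/2=0.65$. Averaging over $\Theta$ gives the claim. ∎

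### A.7 Proof of Theorem 3

For the upper bound, use $\hat\tau=\hat\mu_1-\hat\mu_0$. By Theorem 2, the design has budget $N$. A launch has probability at most $1/20$. Given the pilot, Theorem 1 and Markov's inequality show that the error exceeds $Cr_{s,d}(N)$ with probability at most $1/10$.

For the lower bound, fix any design with budget $N$ and use the construction of Section A.6. Leaders have no contacts. Each follower has a uniformly random set of $d$ leaders as contacts, which is possible for large $N_0$. In market $\iota\in\{0,1\}$, the followers have

$$
f_{iw}(y)=\tfrac14+\tfrac y2+\iota\,w\,\phi(3y-1).
$$

*Step 1: The perturbation.* Let $\gamma>0$ be a small constant. We choose $\phi$, $\delta$ and $h$ so that

$$
\phi(0)=\delta\le\gamma,\qquad N\delta^2h^{d+1}=\gamma^2,\qquad\phi(t)^2\le\delta^2\min\{1,(h/t)^{d+2}\}\ \text{ on }(0,1].\tag{8}
$$

For $s<\infty$, take $h=N^{-1/(2s+d+1)}$, $\delta=\gamma h^s$ and $\phi(t)=\delta\chi(t/h)$. Here $\chi:\mathbb R\to[0,1]$ is smooth, is supported on $[-1,1]$, and has $\chi(0)=1$. The derivatives of $\phi$ up to order $s$ are at most $C\gamma$.

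For $s=\infty$, take $\kappa=(\log N)/(6d+12)$, $h=\kappa^{-2}$, $\delta=\gamma\kappa^{d+1}N^{-1/2}$, and the entire function

$$
\phi(t)=\delta\Big(\frac{\sin(\kappa\sqrt t)}{\kappa\sqrt t}\Big)^{d+2}.
$$

On the complex disc $|t|\le4$, we have $|\phi|\le\delta e^{2\kappa(d+2)}\le\gamma N^{-1/2}e^{3\kappa(d+2)}=\gamma$. Cauchy's estimates bound $\phi'$ and $\phi''$ by $2\gamma$ on $|t|\le3$.

In either case, for small $\gamma$, both markets lie in $\mathcal M(s,d,L)$. Their global effects differ by $\delta\lfloor n/2\rfloor/n\ge\delta/3$, and $\delta$ is a constant multiple of $r_{s,d}(N)$.

*Step 2: Few informative units.* For a follower $i$, let $B_i$ indicate that none of its contacts is treated. Given $\Theta$, the variables $B_i$ and $W_i$ are independent. Maclaurin's inequality, which bounds the average product of $d$ distinct entries of a non-negative vector by the $d$-th power of its mean, gives $\mathbb P(B_i=1\mid\Theta)\le\xi^d$.

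Fix $u>0$. On the event $\xi_i\le u$, Markov's inequality gives $\mathbb P(\xi\le2u\mid H_i)\ge1/2$. Since $W_i$, $B_i$ and $\xi_i$ are functions of $H_i$,

$$
\mathbb E[W_iB_i\mathbf 1\{\xi_i\le u\}]\le2\,\mathbb E[W_iB_i\mathbf 1\{\xi\le2u\}]\le2(2u)^d\,\mathbb P(W_i=1).\tag{9}
$$

By (8), $t\phi(t)^2$ is at most $\delta^2h$ on $[0,h]$. For $l\ge1$, it is at most $\delta^2h\,2^{-(l-1)(d+1)}$ on $(2^{l-1}h,2^lh]\cap[0,1]$. We apply (9) with $u=2^lh$ and sum over $l\ge0$ and over followers, obtaining

$$
\sum_i\mathbb E[W_iB_i\,\xi_i\phi(\xi_i)^2]\le CN\delta^2h^{d+1}\sum_{l\ge0}2^{-l}\le C\gamma^2.\tag{10}
$$

*Step 3: The markets are hard to distinguish.* Let $\mathcal E=\{\xi\ge1/2,\ \sum_{i=1}^nW_i\le4N\}$. Since $\mathbb E[1-\xi]\le2\alpha\le1/10$, Markov's inequality gives $\mathbb P(\mathcal E)\ge1-1/5-1/4=0.55$.

The law of $(\Theta,S)$ is the same in both markets. Given $(\Theta,S)$, the $Z_i$ are independent. A follower's conditional mean lies in $[5/12,7/12]$ in market 0, and changes by $D_i=W_i\,\mathbb E[\phi(\xi_i)\mid\Theta,S]$ in market 1. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence for each follower, we find that the conditional divergence of market 1 from market 0 is at most $5\sum_iD_i^2$.

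On $\mathcal E$, a union bound gives $\mathbb P(B_i=0\mid\Theta,S)\le8d\alpha$, and so

$$
D_i^2\le2W_i\,\mathbb E[B_i\phi(\xi_i)^2\mid\Theta,S]+128\,W_i\,\delta^2d^2\alpha^2.
$$

In the first term, we use $\mathbf 1_{\mathcal E}\le2\xi$ and then condition on $H_i$ to replace $\xi$ by $\xi_i$. This yields

$$
V:=\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_iD_i^2\Big]\le4\sum_i\mathbb E[W_iB_i\,\xi_i\phi(\xi_i)^2]+512\,\delta^2d^2N\alpha^2.\tag{11}
$$

Either $d=0$ or $N\alpha^2\le1$, so (10) gives $V\le C\gamma^2$.

By the inequalities of Pinsker and Jensen, the total variation distance between the two laws of $(\Theta,S,Z)$ is at most $0.45+\sqrt{5V/2}$. For small $\gamma$, this is at most $0.55$. The probabilities of $\{|\hat\tau-\tau|\ge\delta/6\}$ in the two markets then sum to at least $0.45$, so one of them exceeds $1/5$. Hence $\mathcal R_{s,d}(n,N)\ge\delta/6$. ∎

### A.8 Proof of Proposition 2

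Suppose $d=o(\log N)$. Take $k=1$ and $h=N^{-1/(d+3)}$, which tends to zero. The bounds (3), (6) and (7) have explicit constants. They show that the expected error of $\hat\mu_w$ given the pilot is at most $(L^2+3L+3)h+d\alpha\to0$. The probability of a launch also tends to zero.

Otherwise, $d\ge\eta\log N$ along a subsequence, for some $\eta>0$. Repeat Section A.7 with $d'=\lceil\eta\log N\rceil\le d$ contacts, the fixed bandwidth $h=e^{-1/\eta}/2$, $\delta=\gamma h^s$, and $\phi(t)=\delta\chi(t/h)$. For small fixed $\gamma$, both markets are admissible.

By (9) with $u=h$, the sum on the right side of (11) is at most $2\delta^2hN(2h)^{d'}\le\gamma^2$. The last term of (11) tends to zero because $N\alpha^2\le1/N$. So, for small $\gamma$, we eventually have $\mathcal R_{s,d}(n,N)\ge\delta/6$ along the subsequence. ∎

## B Proofs of Technical Results

**Lemma 3.** *The weights satisfy $\sum_j|\lambda_j|\le2k-1$ and $\sum_j|\lambda_j|\varepsilon_j^{-(d+1)/2}\le(2k-1)^{d+1}h^{-(d+1)/2}$.*

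*Proof.* Let $t_j=\cos\{j\pi/(2k-1)\}$, and let $\mathsf T$ be the Chebyshev polynomial of degree $2k-1$. Since $\mathsf T$ is odd, $\mathsf T(t)/t$ is a polynomial of degree $k-1$ in $\varepsilon=ht^2$. It equals $(-1)^j/t_j$ at $\varepsilon_j$, and has absolute value $2k-1$ at zero.

The $\lambda_j$ alternate in sign, so Lagrange interpolation gives $\sum_j|\lambda_j|/t_j=2k-1$. Both claims now follow from $1\ge t_j\ge\sin\{\pi/(4k-2)\}\ge1/(2k-1)$. ∎

**Lemma 4.** *The markets of Example 3 lie in $\mathcal M(1,d,L)$ for some $L$ depending only on $(L_0,\omega,\bar D)$. Their supply curves $\mu(\cdot)$ are $L_0^2$-Lipschitz.*

*Proof.* Write $\Psi_p(x)_i=\psi_i(\bar x)$, and let $\bar\psi$ be the average of the $\psi_i$. Each $\psi_i$ is continuous and non-increasing. Thus $z-\bar\psi(z)$ increases at rate at least one, and has a unique zero $\mu=\mu(p)\ge1/L_0$. The fixed point of $\Psi_p$ is $x^p_i=\psi_i(\mu)$.

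The function $z\mapsto\omega(\bar D/z)$ has a bounded continuous derivative on $[1/(2L_0),2]$. Together with a linear extension of $f_i$, this gives Assumption 2 for large $L$. Since $\psi_i\in[0,1]$, it also gives a constant $\Lambda$ such that $|\psi_i(z)-\psi_i(\mu)|\le\Lambda|z-\mu|$ on $[0,1]$.

Let $\eta=\|x-\Psi_p(x)\|$. Then $|\bar x-\mu|\le|\bar x-\bar\psi(\bar x)|\le\eta$, and hence $|x_i-x_i^p|\le(1+\Lambda)\eta$. This is Assumption 1.

Finally, replacing $p$ by $p'$ changes $\bar\psi$ by at most $L_0^2|p-p'|$ uniformly. The zero of $z-\bar\psi(z)$ moves by at most the same amount. ∎
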